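# Agnostic Mixed Regression from Batches of Logarithmic Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data often comes from many sources, each of which supplies too few examples to be fit on its own. One then looks for a small set of models such that each source is fit well by one of them. Efficient algorithms for this task assume that the sources fall into groups that share a distribution. We remove that assumption: every source may have its own covariates and its own labels, subject only to bounds on directional moments. For any convex loss and any fixed $\epsilon>0$, we give a $\mathrm{poly}(d,k)$ time algorithm that uses $O(\log k)$ examples per source and finds $O(k)$ models whose loss is within $\epsilon$ of that of the best $k$ models. We also recover a regression vector that is shared by an $\alpha$ fraction of the sources from batches of size $O(\log(1/\alpha))$, even when no two of these sources have the same covariance. Both results follow from one list-learning theorem, for which we show that logarithmic batch size is necessary.

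## 1 INTRODUCTION

In federated learning and in recommendation systems, each user contributes a small *batch* of examples. A batch is much smaller than the dimension $d$, so we cannot fit one model per user. Users also differ, so a single model may fit none of them well. A natural compromise is to learn $k$ models and let each user adopt the one that suits it best. Mansour et al. (2020) formulated this objective and proved generalization bounds for it. In this work we consider its computational cost.

Most of what is known concerns mixed linear regression, where each source follows one of $k$ linear models. Kong et al. (2020a) gave a polynomial time algorithm for standard Gaussian covariates, provided that some batches contain about $\sqrt k$ examples. Kong et al. (2020b) reduced the batch size using the sum-of-squares method, at a cost that is polynomial when the batch size is a fixed power of $k$. Jain et al. (2024) allowed each group of sources to have its own unknown covariate distribution. They recover every group of weight $\alpha$ using batches of size about $\min(\sqrt k,1/\sqrt\alpha)$. In all of these works, the sources within a group must have the same distribution, or nearly so.

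This is a strong requirement. Two users may well have the same preferences and still encounter very different items. The requirement is also central to the algorithms. If source $b$ has second moment matrix $\Sigma_b$ and regression vector $w^*$, its expected gradient at $w$ is proportional to $\Sigma_b(w-w^*)$. When $\Sigma_b$ varies, the gradients of sources that agree exactly on $w^*$ can differ by as much as their length. There is then no tight cluster of gradients to find.

### 1.1 Our Contribution

We give an algorithm that makes no assumption on how the sources are related. Call $w$ a *substitute* for $w^*$ if at most an $\alpha$ fraction of the sources lose more than $\epsilon$ by using $w$ in place of $w^*$. Our main result, Theorem 3.2, uses batches of size $2\lceil\log_2(1/\alpha)\rceil$ to compute a list of about $\alpha^{-O(1/\epsilon^4)}$ models. For any $w^*$ in the unit ball, the list contains a substitute for $w^*$ with high probability. For fixed $\epsilon$, the running time is $\mathrm{poly}(d,1/\alpha)$ and the number of batches is nearly linear in $d$.

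We derive two consequences. Theorem 3.7 competes with the best $k$ models on an arbitrary population, using batches of size $O(\epsilon^{-2}\log(k/\epsilon))$. It covers least squares, logistic and hinge losses. To our knowledge, under our moment assumptions no polynomial time guarantee for this objective was known with batches of size $k^{o(1)}$. Theorem 3.8 recovers a shared regression vector up to the order of the noise. It lowers the batch size of Jain et al. to $O(\log(1/\alpha))$ while letting the covariate distribution vary from source to source. Theorem 3.9 shows that a polynomial size list of substitutes requires batches of size $\Omega(\log(1/\alpha))$, and that the degree of the polynomial must grow with $1/\epsilon$.

Our algorithm compresses moment tensors of logarithmic order one factor at a time, following Li and Liu (2022) and Diakonikolas and Kane (2024). For a mixture with few components these tensors have low rank, so the compression loses almost nothing. For an arbitrary population it may discard almost all of the trace, and the tensors are not approximated. We use two weaker properties instead. First, the compression preserves the correlation with every fixed tensor power, as in the agnostic learning of matrix product states by Bakshi et al. (2025). Second, it can only decrease a moment matrix in the positive semidefinite order. We show that these properties force progress at one of the intermediate orders. At that order we extract a descent direction using the random Gaussian reweighting of Barak, Kelner and Steurer (2015).

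### 1.2 Related Work

Our problem is related to list-decodable learning (Charikar et al., 2017), in which most of the data may be adversarial. Das et al. (2023) solved list-decodable regression with batches of size $\tilde\Omega(1/\alpha)$. For isotropic covariates with certifiably bounded moments, Diakonikolas et al. (2025) reduced this to any fixed power of $1/\alpha$ in polynomial time, and to a polylogarithmic size in quasi-polynomial time. These works allow the outlying batches to be arbitrary, whereas each of our batches is an i.i.d. sample from some source. On the other hand, their inliers all come from one distribution.

There is also a long line of work on mixed linear regression with one example per source (Li and Liang, 2018; Chen et al., 2020; Diakonikolas and Kane, 2020), for which a polynomial time algorithm has recently appeared (arXiv:2612.50967). This line concerns data drawn from a finite mixture of linear models. Pal et al. (2022) study an agnostic version in which each example chooses its best model after its label is known. In our setting a source chooses one model for its whole distribution, so that model can be used on its future examples.

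Finally, Ghosh et al. (2020) analyze alternating minimization for clustered federated learning. Their guarantee assumes separated clusters and an initialization near the true models. We need neither.

## 2 PRELIMINARIES

We write $\mathbb B$ for the unit ball of $\mathbb R^d$. We use $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_*$ for the trace norm. For a real random variable, $\|X\|_p=(\mathbb E|X|^p)^{1/p}$. Running times are measured in real arithmetic, with eigendecomposition and Gaussian sampling as polynomial time primitives. The probabilistic inequalities we use are stated in Appendix A.

**Definition 2.1 (Population and batches).** A *population* is a probability distribution over *sources* $b$, each of which has a distribution $D_b$ over examples $z$. A *batch of size $n$* is obtained by drawing a source $b$ and then $n$ independent examples from $D_b$. Different batches are independent, and $b$ is not revealed.

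**Definition 2.2 (Regular loss).** Let $f(w;z)$ be convex in $w$, with efficiently computable value and subgradient $\nabla f(w;z)$. We say that $f$ is *regular* if, for every source $b$ and every $w\in\mathbb B$, the risk $F_b(w)=\mathbb E_{z\sim D_b}f(w;z)$ is finite and
$$\mathbb E_{z\sim D_b}\big[\nabla f(w;z)\nabla f(w;z)^\top\big]\preceq I .$$
We say that it is *normalized* if, in addition, $f\ge0$ and $\mathbb E_{z\sim D_b}f(w;z)^2\le1$.

For example, let $z=(x,y)$ and $\Sigma_b=\mathbb E_{D_b}xx^\top\preceq I$. Any convex $1$-Lipschitz function of $\langle w,x\rangle$ is then regular. With $|y|\le1$, the hinge, logistic and absolute losses are normalized after division by 2. If $\mathbb E y^4\le1$ and $\mathbb E\langle v,x\rangle^4\le1$ for all unit $v$, then the squared loss $\frac14(\langle w,x\rangle-y)^2$ is regular and normalized by the Minkowski and Cauchy–Schwarz inequalities. We stress that $\|x\|$ may be of order $\sqrt d$, so that a single stochastic gradient is almost entirely noise.

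**Definition 2.3 (Substitute).** A model $w\in\mathbb B$ is an *$(\alpha,\epsilon)$-substitute* for $w^*\in\mathbb B$ if
$$\Pr_b\big[F_b(w)>F_b(w^*)+\epsilon\big]\le\alpha .$$

Most of our analysis concerns the gradients at one fixed model, which we abstract as follows.

**Definition 2.4 (Views and heavy vectors).** A *view* is a vector $h$ computed from one example, such that $\mathbb E[hh^\top\mid b]\preceq I$ for every source. Its *signal* is the random vector $g=\mathbb E[h\mid b]$. A vector $v$ is *$(\alpha,\gamma)$-heavy* if $\|v\|\le1$ and $\Pr_b[|\langle v,g\rangle|\ge\gamma]\ge\alpha$.

By Jensen's inequality, $\|g\|\le1$. The views in a batch are independent given $b$.

## 3 RESULTS

### 3.1 Preprocessing

We first reduce the dimension using pairs of views, as in Kong et al. (2020a) and Jain et al. (2024).

**Lemma 3.1 (Dimension reduction).** *Let $\alpha,\gamma\in(0,1]$ and $\zeta=\alpha\gamma^2/72$. Put $\tilde h=h\cdot\mathbf 1[\|h\|^2\le d/\zeta]$. From $\lceil4d\ln(4d)/\zeta^2\rceil$ batches of size two, we can compute an orthogonal projection $P$ such that the following holds with probability at least $1/2$. The rank of $P$ is at most $1/\zeta$, and whenever $v$ is $(\alpha,\gamma)$-heavy for the views $h$, the vector $Pv$ is $(\alpha/2,\gamma/2)$-heavy for the views $P\tilde h$.*

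*Proof.* Truncation and projection preserve the second moment bound, so $\tilde h$ and $P\tilde h$ are views. Let $\tilde g=\mathbb E[\tilde h\mid b]$. Given $b$, truncation occurs with probability at most $\zeta$. Hence $\|g-\tilde g\|\le\sqrt\zeta$ by Cauchy–Schwarz.

For two views from one batch, let $Z=\frac12(\tilde h_1\tilde h_2^\top+\tilde h_2\tilde h_1^\top)$. Its mean is $M=\mathbb E\tilde g\tilde g^\top$, which is positive semidefinite with trace at most 1. We have $\|Z\|\le d/\zeta$ and
$$\mathbb EZ^2\preceq\mathbb E\big[\|\tilde h_2\|^2\,\tilde h_1\tilde h_1^\top\big]\preceq dI .$$
By Lemma A.1, the empirical mean $\hat M$ of $Z$ satisfies $\|\hat M-M\|\le\zeta$ with probability at least $1/2$. Assume that it does.

Let $P$ project onto the eigenvectors of $\hat M$ with eigenvalue greater than $2\zeta$. By Weyl's inequality, $M$ has at least $\operatorname{rank}P$ eigenvalues greater than $\zeta$, so $\operatorname{rank}P\le1/\zeta$. Also $(I-P)M(I-P)\preceq3\zeta I$. Therefore the difference
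$$\langle v,g\rangle-\langle Pv,P\tilde g\rangle=\langle v,g-\tilde g\rangle+\langle(I-P)v,\tilde g\rangle$$
has $L^2$ norm at most $\sqrt\zeta+\sqrt{3\zeta}\le3\sqrt\zeta$. It exceeds $\gamma/2$ in absolute value with probability at most $36\zeta/\gamma^2=\alpha/2$. ∎

### 3.2 Main algorithm: finding a substitute

We now state our main theorem.

**Theorem 3.2.** *Let $f$ be a regular loss, let $\alpha,\epsilon,\delta\in(0,1/2]$, and let $t\ge1$ be an integer. There is an algorithm that uses batches of size $2t$ and outputs a list $\mathcal L\subseteq\mathbb B$ with the following property. For every $w^*\in\mathbb B$, with probability at least $1-\delta$, the list contains an $(\alpha,\epsilon)$-substitute for $w^*$. For some*
$$Q=\exp\!\big(O(t\,\alpha^{-2/t}\epsilon^{-4})\big)\cdot\log(1/\delta),$$
*the list has size at most $Q$, the algorithm draws at most $Qd\log(2d)$ batches, and its running time is $Q\cdot\mathrm{poly}(d)$. In particular, $t=\lceil\log_2(1/\alpha)\rceil$ gives $Q=\alpha^{-O(1/\epsilon^4)}\log(1/\delta)$.*

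Each $F_b$ is $1$-Lipschitz on $\mathbb B$. Replacing $\delta$ by $\delta(\epsilon/3)^d$ and taking a union bound over an $\epsilon$-net thus gives $(\alpha,2\epsilon)$-substitutes for all $w^*$ simultaneously.

The main step is to find a direction that is correlated with an unknown heavy vector. Algorithm 1 builds subspaces $V_0=\mathbb R$ and $V_i\subseteq V_{i-1}\otimes\mathbb R^q$. We write $\Pi_i$ for the orthogonal projection of $(\mathbb R^q)^{\otimes i}$ onto $V_i$. Operators on a subspace are extended by zero to its orthogonal complement.

> **Algorithm 1**
>
> **Input:** Batches of $2t$ views in $\mathbb R^q$, and parameters $\alpha,\gamma\in(0,1]$.
>
> **Output:** A unit vector in $\mathbb R^q$, or failure.
>
> **Operation:** Set $\lambda=2(8/\alpha)^{1/t}/\gamma^2$, $\ \eta=\frac16(1+\lambda)^{-t}$, $\ m=q/\eta$, and $N=\lceil2tm^3/\eta^2\rceil$.
>
> 1. For $i=1,\dots,t$:
>    - Draw $N$ fresh batches. From each, form $Y=\Pi_{i-1}(h_1\otimes\cdots\otimes h_{i-1})\otimes h_i$. Form $Y'$ in the same way from $h_{i+1},\dots,h_{2i}$.
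>    - Among positive semidefinite operators on $V_{i-1}\otimes\mathbb R^q$ of trace at most 1, let $\hat M_i$ be the closest in Frobenius norm to the average of $YY'^\top$.
>    - Let $V_i$ be the span of the eigenvectors of $\hat M_i$ with eigenvalue greater than $\eta$.
> 2. Choose $i\in\{1,\dots,t\}$ uniformly. Draw independent $\xi_1,\dots,\xi_{i-1}\sim N(0,I_q)$, and put $\xi=\xi_1\otimes\cdots\otimes\xi_{i-1}$ (so $\xi=1$ if $i=1$).
> 3. Compute the $q\times q$ matrix $\rho=(\xi\otimes I)^\top\hat M_i(\xi\otimes I)$. If $\rho=0$, fail.
> 4. Draw $u\sim N(0,\rho/\operatorname{tr}\rho)$ and output $u/\|u\|$.

No tensor is written out in full. Since $\operatorname{tr}\hat M_i\le1$, we have $\dim V_i\le1/\eta$. We store a matrix $U_i$ whose rows are an orthonormal basis of $V_i$ in the coordinates of $V_{i-1}\otimes\mathbb R^q$. Because $\Pi_i=\Pi_i(\Pi_{i-1}\otimes I)$, the coordinates of $\Pi_i(h_1\otimes\cdots\otimes h_i)$ are given by the recursion $c_0=1$, $c_j=U_j(c_{j-1}\otimes h_j)$. The matrix $\rho$ depends on $\xi$ only through $\Pi_{i-1}\xi$, which is computed in the same way. The running time is therefore $\mathrm{poly}(q,t,1/\eta)$.

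For the analysis, define the compressed powers of the signal and their moment matrices:
$$\phi_0=1,\qquad\psi_i=\phi_{i-1}\otimes g,\qquad\phi_i=\Pi_i\psi_i=\Pi_ig^{\otimes i},\qquad M_i=\mathbb E_b\,\psi_i\psi_i^\top .$$
Here $b$ is a fresh source and the subspaces are held fixed.

**Lemma 3.3 (Estimation).** *With probability at least $1/2$, we have $\|\hat M_i-M_i\|_*\le\eta$ for all $i\le t$.*

*Proof.* Condition on $V_{i-1}$, and note that $\dim(V_{i-1}\otimes\mathbb R^q)\le m$. Given $b$, the vectors $Y$ and $Y'$ are independent with mean $\psi_i$, so $\mathbb EYY'^\top=M_i$. Writing $S_b=\mathbb E[hh^\top\mid b]\preceq I$, we have
$$\mathbb E[YY^\top\mid b]=(\Pi_{i-1}\otimes I)\,S_b^{\otimes i}\,(\Pi_{i-1}\otimes I)\preceq\Pi_{i-1}\otimes I .$$
Thus $\mathbb E[\|Y\|^2\mid b]\le m$ and $\mathbb E\|YY'^\top\|_F^2\le m^2$. The average over $N$ batches has expected squared Frobenius error at most $m^2/N$. Projecting onto a closed convex set that contains $M_i$ cannot increase this error. Hence $\mathbb E\|\hat M_i-M_i\|_*^2\le m^3/N\le\eta^2/(2t)$. Markov's inequality and a union bound over $i$ finish the proof. ∎

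In the next two lemmas we fix an outcome of Step 1 that satisfies Lemma 3.3, together with an $(\alpha,\gamma)$-heavy vector $v$. We track the potential
$$a_i=\mathbb E_b\big[\phi_i^\top A^{\otimes i}\phi_i\big],\qquad\text{where }A=I+\lambda vv^\top .$$
It starts at $a_0=1$. We first show that it ends at a large value.

**Lemma 3.4 (Compression preserves heavy vectors).** *$a_t\ge2^{t+1}$.*

*Proof.* Let $e_i=\langle v^{\otimes i},\phi_i\rangle$ and $y_i=(I-\Pi_i)v^{\otimes i}$. Then
$$e_i=e_{i-1}\langle v,g\rangle-\langle y_i,\psi_i\rangle .$$
Since $\|y_i\|\le1$ and $y_i\perp V_i$, we have $\mathbb E\langle y_i,\psi_i\rangle^2\le y_i^\top\hat M_iy_i+\eta\le2\eta$. As $|\langle v,g\rangle|\le1$, induction gives
$$\big\|e_t-\langle v,g\rangle^t\big\|_2\le t\sqrt{2\eta}.$$
Heaviness gives $\lambda^t\,\mathbb E\langle v,g\rangle^{2t}\ge\alpha(\lambda\gamma^2)^t=8\cdot2^t$. On the other hand, $\lambda^t\cdot2\eta t^2\le t^2/3\le2\cdot2^t$. By the triangle inequality,
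$$\lambda^{t/2}\|e_t\|_2\ge(\sqrt8-\sqrt2)\,2^{t/2}=2^{(t+1)/2}.$$
Finally, $A^{\otimes t}\succeq(\lambda vv^\top)^{\otimes t}$, so $a_t\ge\lambda^t\,\mathbb Ee_t^2$. ∎

The next lemma shows that this growth is visible in the matrix $\rho$ at some order. Let $\mathbb E_v$ denote expectation when the $\xi_j$ are drawn independently from $N(\sqrt\lambda\,v,I)$. This shifted distribution is used only in the analysis.

**Lemma 3.5 (Progress at some order).** *There is an $i\le t$ for which $X=\lambda v^\top\rho v-\operatorname{tr}\rho$ satisfies $\mathbb E_vX\ge1/2$.*

*Proof.* If $a_i+1<2(a_{i-1}+1)$ for every $i$, then $a_t<2^{t+1}$, contrary to Lemma 3.4. Fix an $i$ with $a_i\ge2a_{i-1}+1$.

Since $\mathbb E_v\,\xi\xi^\top=A^{\otimes(i-1)}$, every symmetric $q\times q$ matrix $B$ satisfies
$$\mathbb E_v\operatorname{tr}(B\rho)=\operatorname{tr}\big((A^{\otimes(i-1)}\otimes B)\hat M_i\big).\tag{1}$$
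By Lemma 3.3, exchanging $M_i$ and $\hat M_i$ changes $\operatorname{tr}(CM_i)$ by at most $1/6$ whenever $\|C\|\le(1+\lambda)^t$.

Now $\Pi_i$ is a spectral projection of the positive semidefinite operator $\hat M_i$, so $\Pi_i\hat M_i\Pi_i\preceq\hat M_i$. Using (1) with $B=A$,
$$a_i=\operatorname{tr}(A^{\otimes i}\Pi_iM_i\Pi_i)\le\operatorname{tr}(A^{\otimes i}\Pi_i\hat M_i\Pi_i)+\tfrac16\le\operatorname{tr}(A^{\otimes i}\hat M_i)+\tfrac16=\mathbb E_v\operatorname{tr}(A\rho)+\tfrac16 .$$
Using (1) with $B=I$,
$$\mathbb E_v\operatorname{tr}\rho\le\mathbb E_b\big[\phi_{i-1}^\top A^{\otimes(i-1)}\phi_{i-1}\,\|g\|^2\big]+\tfrac16\le a_{i-1}+\tfrac16 .$$
Since $X=\operatorname{tr}(A\rho)-2\operatorname{tr}\rho$, we conclude that $\mathbb E_vX\ge a_i-2a_{i-1}-\frac12\ge\frac12$. ∎

**Lemma 3.6 (Finding a direction).** *For every $(\alpha,\gamma)$-heavy vector $v$, with probability at least $e^{-O(\lambda t)}$, Algorithm 1 outputs a unit vector whose inner product with $v$ is at least $1/(4\sqrt\lambda)$.*

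*Proof.* With probability at least $1/(2t)$, the event of Lemma 3.3 holds and Step 2 chooses the index given by Lemma 3.5. Condition on this. The norms below refer to the unshifted Gaussians that the algorithm draws.

The likelihood ratio of the shifted distribution is
$$\Lambda=\prod_{j<i}\exp\big(\sqrt\lambda\langle v,\xi_j\rangle-\lambda\|v\|^2/2\big),\qquad\text{and}\qquad\|\Lambda\|_4\le e^{3\lambda t/2}.$$
We have $\operatorname{tr}\rho=\xi^\top C\xi$, where $C$ is the partial trace of $\hat M_i$ over its last factor. Thus $C\succeq0$ and $\operatorname{tr}C\le1$. For each unit eigenvector $y$ of $C$, the polynomial $\langle y,\xi\rangle$ has degree less than $t$ and $L^2$ norm 1. Lemma A.2 gives $\|\langle y,\xi\rangle^2\|_2\le3^t$, and hence $\|\operatorname{tr}\rho\|_2\le3^t$. Since $X\le\lambda\operatorname{tr}\rho$, Hölder's inequality yields
$$\tfrac12\le\mathbb E\big[\Lambda X\,\mathbf 1[X>0]\big]\le e^{3\lambda t/2}\cdot\lambda3^t\cdot\Pr[X>0]^{1/4}.$$
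As $\lambda\ge2$, it follows that $\Pr[X>0]\ge e^{-O(\lambda t)}$.

Suppose that $X>0$. Then $\rho\ne0$, and $\langle u,v\rangle$ is a centered Gaussian with variance greater than $1/\lambda$. So $\langle u,v\rangle\ge1/\sqrt\lambda$ with probability at least $0.15$. Since $\mathbb E\|u\|^2=1$, we have $\|u\|>4$ with probability at most $1/16$. The output is therefore as claimed with conditional probability at least $0.08$. ∎

The main theorem now follows by descent.

*Proof of Theorem 3.2.* Let $\lambda=32(16/\alpha)^{1/t}/\epsilon^2$, which is the value that Algorithm 1 uses on parameters $(\alpha/2,\epsilon/4)$. Put $s=1/(2\sqrt\lambda)$ and $J=\lfloor4\lambda\rfloor+1$.

A *run* starts at $w_0=0$ and takes $J$ steps, each with fresh batches. At $w_j$ we use the views $h=-\nabla f(w_j;z)$. We apply Lemma 3.1 with parameters $(\alpha,\epsilon/2)$. We then apply Algorithm 1 to the views $P\tilde h$ in the range of $P$, with parameters $(\alpha/2,\epsilon/4)$. If it returns $u$, we let $w_{j+1}$ be the projection of $w_j+su$ onto $\mathbb B$. If the rank of $P$ is zero or exceeds its bound, or if Algorithm 1 fails, we let $w_{j+1}=w_j$.

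Fix $w^*$, and suppose that $w_j$ is not a substitute for it. By convexity, the signal satisfies
$$\langle g,w^*-w_j\rangle\ge F_b(w_j)-F_b(w^*).$$
Hence $v=(w^*-w_j)/2$ is $(\alpha,\epsilon/2)$-heavy. By Lemmas 3.1 and 3.6, with probability at least $p=e^{-O(\lambda t)}$ we obtain $\langle u,w^*-w_j\rangle=2\langle u,Pv\rangle\ge s$. In that case,
$$\|w_{j+1}-w^*\|^2\le\|w_j-w^*\|^2-s^2 .\tag{2}$$

Call step $j$ *good* if $w_j$ is a substitute or (2) holds. Given the past, each step is good with probability at least $p$. So all $J$ steps are good with probability at least $p^J$. Since $\|w_0-w^*\|^2\le1<Js^2$, inequality (2) cannot hold at every step. A run in which all steps are good therefore visits a substitute.

We perform $\lceil p^{-J}\ln(1/\delta)\rceil$ independent runs and output all of their iterates. This succeeds with probability at least $1-\delta$. Because $1/\alpha\le\lambda^t$ and $\epsilon^{-2}\le\lambda$, each step uses $e^{O(\lambda t)}d\log(2d)$ batches and $e^{O(\lambda t)}\mathrm{poly}(d)$ time. Finally, $p^{-J}=e^{O(\lambda^2t)}$ and $\lambda^2t=O(t\alpha^{-2/t}\epsilon^{-4})$. ∎

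### 3.3 Obtaining a small set of models

For a nonempty finite set $W\subseteq\mathbb B$, let
$$\mathcal R(W)=\mathbb E_b\min_{w\in W}F_b(w),\qquad\mathrm{OPT}_k=\min_{|W|\le k}\mathcal R(W).$$
Once we have a list of substitutes, we can choose among them by the standard greedy method (Nemhauser et al., 1978).

**Theorem 3.7.** *Let $f$ be regular and normalized, let $k\ge1$, and let $\epsilon,\delta\in(0,1/3]$. There is an algorithm that uses batches of size $O(\epsilon^{-2}\log(k/\epsilon))$, runs in time $(k/\epsilon)^{O(1/\epsilon^4)}\mathrm{poly}(d,\log(1/\delta))$, and outputs a set $W$ of at most $k'=\lceil k\ln(1/\epsilon)\rceil$ models. With probability at least $1-\delta$,*
$$\mathcal R(W)\le\mathrm{OPT}_k+9\epsilon .$$
*A new source can use one batch to select a model from $W$ whose risk, averaged over the source and its batch, is at most $\mathcal R(W)+3\epsilon$.*

*Proof.* Apply Theorem 3.2 with $\alpha=\epsilon/k$, $t=\lceil\log_2(1/\alpha)\rceil$ and failure probability $\delta/(2k)$. With probability at least $1-\delta/2$, the list $\mathcal L$ contains a substitute for each of the $k$ optimal models. Let $W^\circ$ be the set of these substitutes. All but an $\epsilon$ fraction of the sources lose at most $\epsilon$ under every one of the substitutions. Since $0\le F_b\le1$, we get $\mathcal R(W^\circ)\le\mathrm{OPT}_k+2\epsilon$.

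Split a batch into an odd number $\ell\ge8\ln(k'/\epsilon)$ of groups of size $\lceil4/\epsilon^2\rceil$. Let $\hat F(w)$ be the median of the group averages of $f(w;\cdot)$, clipped to $[0,1]$. By the inequalities of Chebyshev and Hoeffding,
$$\Pr\big[|\hat F(w)-F_b(w)|>\epsilon\big]\le e^{-\ell/8}\le\epsilon/k' .$$
So for a fixed $W$ with $|W|\le k'$, all of its estimates are accurate to $\epsilon$ except with probability $\epsilon$. Choosing the minimizer of $\hat F$ thus gives the last claim. It also follows that $\mathbb E\min_{w\in W}\hat F(w)$ is within $2\epsilon$ of $\mathcal R(W)$.

Draw $O(\epsilon^{-2}(k'\log(2|\mathcal L|)+\log(1/\delta)))$ fresh batches, and let $\hat{\mathcal R}(W)$ be the average of $\min_{w\in W}\hat F(w)$ over them. By Hoeffding's inequality and a union bound, with probability at least $1-\delta/2$ we have $|\hat{\mathcal R}(W)-\mathcal R(W)|\le3\epsilon$ for all nonempty $W\subseteq\mathcal L$ of size at most $k'$.

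Set $\hat{\mathcal R}(\emptyset)=1$. Starting from $W=\emptyset$, add $k'$ times the element of $\mathcal L$ that decreases $\hat{\mathcal R}$ the most. The inequality
$$\hat{\mathcal R}(W)-\hat{\mathcal R}(W^\circ)\le\sum_{w\in W^\circ}\big(\hat{\mathcal R}(W)-\hat{\mathcal R}(W\cup\{w\})\big)$$
holds batch by batch. So while its left side is positive, each addition removes at least a $1/k$ fraction of it. At the end it is at most $e^{-k'/k}\le\epsilon$. Hence $\mathcal R(W)\le\mathcal R(W^\circ)+7\epsilon$. ∎

### 3.4 Obtaining a shared regression vector

We now consider examples $z=(x,y)$, and assume that $\Sigma_b\preceq I$ for every source. Given $w^*\in\mathbb R^d$, $\sigma>0$ and $\kappa\ge1$, call a source an *inlier* if
$$\mathbb E_{D_b}|\langle w^*,x\rangle-y|\le\sigma\qquad\text{and}\qquad\mathbb E_{D_b}|\langle v,x\rangle|\ge1/\kappa\ \text{ for all unit }v .$$
The labels of the other sources are arbitrary. By Hölder's inequality, the second condition holds with $\kappa=\sqrt{C_1C_2}$ if $\Sigma_b\succeq I/C_1$ and $\mathbb E\langle v,x\rangle^4\le C_2(\mathbb E\langle v,x\rangle^2)^2$. After rescaling, our setting thus includes that of Jain et al. (2024). Here the inliers may all have different distributions, and the noise may depend on $x$.

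**Theorem 3.8.** *Let $\alpha,\delta\in(0,1/2]$. Suppose that $\|w^*\|\le R$ and that a source is an inlier with probability at least $\alpha$. There is an algorithm that, given $\alpha,\delta,\kappa,\sigma,R$, uses batches of size $O(\kappa^2\log(1/\alpha))$ and runs in time*
$$\alpha^{-O(\kappa^4)}\,\mathrm{poly}\big(d,\log(2+R/\sigma),\log(1/\delta)\big).$$
*It outputs at most $2/\alpha$ vectors. With probability at least $1-\delta$, one of them is within distance $160\kappa\sigma$ of $w^*$.*

*Proof.* We maintain a radius $r$ and a set $\mathcal C$ of at most $2/\alpha$ centers, one of which is within $r$ of $w^*$. Initially $r=R$ and $\mathcal C=\{0\}$. We show how to halve $r$ as long as $r>160\kappa\sigma$. There are at most $T=\lceil\log_2(2+R/\sigma)\rceil$ rounds, and each uses fresh batches.

*Candidates.* For each $c\in\mathcal C$, the loss
$$f_c(u;x,y)=\tfrac1r\big(|\langle c+ru,x\rangle-y|-|\langle c,x\rangle-y|\big)$$
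is regular. Apply Theorem 3.2 to it with fraction $\alpha/10$, accuracy $1/(160\kappa)$, $t=\lceil\log_2(10/\alpha)\rceil$ and failure probability $\delta/(2T)$. Let $\mathcal L$ collect all of the resulting vectors $c+ru$. For some center, $(w^*-c)/r$ lies in $\mathbb B$. If the call for that center succeeds, there is a $w^\circ\in\mathcal L$ such that, for a set of inliers of probability at least $0.9\alpha$,
$$\mathbb E_{D_b}|\langle w^\circ,x\rangle-y|\le\sigma+\frac r{160\kappa}\le\frac r{80\kappa}.$$

*A test.* Say that a batch of size $n$ *accepts* $w$ if the average of $\min(|\langle w,x\rangle-y|,\kappa r/2)$ over the batch is at most $r/(8\kappa)$. By Markov's inequality, a batch comes from an inlier and accepts $w^\circ$ with probability at least $0.81\alpha$.

Call $w$ *far* if $\|w-w^*\|>r/2$, and let $v$ be the unit vector along $w-w^*$. Using $\min(a,\kappa)\ge a-a^2/(4\kappa)$, every inlier and every far $w$ satisfy
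$$\mathbb E_{D_b}\min\big(|\langle w,x\rangle-y|,\tfrac{\kappa r}2\big)\ge\frac r2\,\mathbb E_{D_b}\min(|\langle v,x\rangle|,\kappa)-\sigma\ge\frac{3r}{8\kappa}-\sigma\ge\frac r{4\kappa}.$$
By Lemma A.3, a batch from an inlier accepts a given far $w$ with probability at most $e^{-n/(16\kappa^2)}$. We take $n=\lceil16\kappa^2\ln(40/\alpha^2)\rceil$, so that this is at most $\alpha^2/40$.

*Pruning.* Draw $N=O(\alpha^{-4}\log(2T|\mathcal L|/\delta))$ batches. By Hoeffding's inequality, the following holds except with probability $\delta/(2T)$. At least $0.7\alpha N$ inlier batches accept $w^\circ$, and each far $w\in\mathcal L$ is accepted by at most $\alpha^2N/20$ inlier batches.

While some $w\in\mathcal L$ is accepted by at least $\alpha N/2$ remaining batches, make it a new center and delete those batches. This creates at most $2/\alpha$ centers. If they were all far, at most $\alpha N/10$ inlier batches would have been deleted. Then $w^\circ$ would still be accepted by at least $0.6\alpha N$ batches, and the process would not have stopped. So some new center is within $r/2$ of $w^*$.

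A union bound over the rounds completes the proof. ∎

### 3.5 Limits on the batch size and the list size

The following bounds hold regardless of the running time and the number of batches. They are proved in Appendix B.

**Theorem 3.9.** *Consider an algorithm that outputs at most $L$ models and has the guarantee of Theorem 3.2, with $\delta=1/2$, for all regular losses.*

1. *If $\epsilon=1/4$ and the batch size is $n\le\ln(1/(4\alpha))$, then $L\ge\frac12e^{d/8}$ in dimension $d=\lfloor(n/e)(4\alpha)^{-1/n}\rfloor$. This holds even for noiseless linear regression with the absolute loss and $\Sigma_b=I$.*
2. *If $d=\lfloor1/(2\alpha)\rfloor\ge\epsilon^{-2}$, then $L\ge\frac12(d\epsilon^2)^{\lfloor1/(4\epsilon^2)\rfloor}$ for every batch size.*

By the first part, batches of size $o(\log(1/\alpha))$ force a list of superpolynomial size. By the second, the exponent of $1/\alpha$ must be $\Omega(1/\epsilon^2)$.

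## 4 DISCUSSION AND FUTURE DIRECTIONS

We have shown that learning from logarithmic batches in polynomial time does not require the sources to form a mixture of homogeneous groups. The polynomials are large, however, and the contribution is theoretical. Our exponent is $O(1/\epsilon^4)$ against a lower bound of $\Omega(1/\epsilon^2)$. The gap arises because we pay for the Gaussian shift in Lemma 3.6 anew at every step of the descent. It would be interesting to pay for it only once.

The lower bounds concern lists of substitutes, and they do not rule out faster algorithms for the two applications. In particular, with larger batches and homogeneous groups, Jain et al. (2024) obtain error $o(\sigma)$ with an exponent that does not depend on the condition number. We do not know whether Theorem 3.8 can be made polynomial in $\kappa$.

Finally, we require the second moment bound for every source, including those that we do not try to fit, as do Jain et al. We leave open whether logarithmic batches suffice when the remaining sources have entirely arbitrary distributions.

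## A Probabilistic Inequalities

**Lemma A.1 (Matrix Bernstein inequality; Tropp, 2015).** *Let $Z_1,\dots,Z_N$ be independent copies of a symmetric $d\times d$ random matrix $Z$ with $\|Z\|\le L$ and $\|\mathbb EZ^2\|\le\nu$. Then*
$$\Pr\Big[\Big\|\frac1N\sum_jZ_j-\mathbb EZ\Big\|\ge\zeta\Big]\le2d\exp\Big(-\frac{N\zeta^2}{2\nu+4L\zeta/3}\Big).$$

**Lemma A.2 (Gaussian hypercontractivity; O'Donnell, 2014).** *If $P$ is a polynomial of degree at most $t$ in independent standard Gaussians, then $\|P\|_4\le3^{t/2}\|P\|_2$.*

**Lemma A.3 (Hoeffding and Chernoff bounds).** *Let $\bar X$ be the average of $n$ independent $[0,1]$-valued random variables with mean $\mu$. Each of $\Pr[\bar X\ge\mu+s]$ and $\Pr[\bar X\le\mu-s]$ is at most $e^{-2ns^2}$, and $\Pr[\bar X\le\mu/2]\le e^{-n\mu/8}$.*

## B Proof of Theorem 3.9

*Part 1.* Let $\ell=\lfloor\log_2(1/(2\alpha))\rfloor$. The bound on $n$ gives $d\ge n$, and so
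$$\sum_{i<n}\binom{d-1}i<\Big(\frac{ed}n\Big)^n\le\frac1{4\alpha}\le2^\ell .$$
As in the Gilbert–Varshamov bound, we can therefore choose $c_1,\dots,c_d\in\mathbb F_2^\ell$ in turn so that none is a sum of fewer than $n$ earlier ones. Any $n$ of these vectors are linearly independent.

For $s\in\{\pm1\}^d$, define a population as follows. The source $b$ is uniform in $\mathbb F_2^\ell$. An example is obtained by choosing $i\in\{1,\dots,d\}$ uniformly and setting
$$x=\sqrt d\,\mathbf e_i,\qquad y=s_i(-1)^{\langle b,c_i\rangle}.$$
Each source is a noiseless linear model with a unit regression vector and $\Sigma_b=I$. The loss $|\langle w,x\rangle-y|$ is regular. A batch contains at most $n$ distinct indices, and the labels at distinct indices are independent and uniform. The distribution of the algorithm's output therefore does not depend on $s$.

Take $w^*=s/\sqrt d$. The source $b=0$ has probability $2^{-\ell}>\alpha$, and $F_0(w^*)=0$. So any substitute $w$ has $F_0(w)\le1/4$. Each coordinate with $w_is_i\le0$ contributes at least $1/d$ to $F_0(w)$, so $w_is_i>0$ for at least $3d/4$ coordinates. For a fixed $w$ and a uniformly random $s$, this has probability at most $e^{-d/8}$ by Lemma A.3. Hence $Le^{-d/8}\ge1/2$.

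*Part 2.* Let $b$ be uniform in $\{1,\dots,d\}$, let $z=\mathbf e_b$, and let $f(w;z)=-\langle w,z\rangle$, which is regular. Every source has probability greater than $\alpha$. For a set $S$ of $j=\lfloor1/(4\epsilon^2)\rfloor$ coordinates, the vector $w^*=2\epsilon\sum_{i\in S}\mathbf e_i$ lies in $\mathbb B$. Any substitute for it has $w_i\ge\epsilon$ for all $i\in S$.

A vector in $\mathbb B$ has at most $\epsilon^{-2}$ such coordinates. For a uniformly random $S$, a fixed $w$ is thus a substitute with probability at most $(d\epsilon^2)^{-j}$. The population does not depend on $S$, so $L(d\epsilon^2)^{-j}\ge1/2$. ∎
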